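# Robust Federated Personalised Mean Estimation Without Harm: A Capacity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Managoli, Prabhakaran and Diggavi showed that clients drawn from a separated Gaussian mixture benefit on average from collaborating, even if some are corrupted. We determine how much of this benefit survives if no honest client may lose more than η relative to using its own sample. In every fixed dimension we give matching bounds in terms of the number of components, their separation, the corruption level and η. The answer is governed by an electrostatic capacity, and in two regimes we find the exact leading constant. With no harm allowed, dimension d ≥ 3 and separation D can serve about $(D/\sqrt d)^{d(d-2)/2}$ components, and no more.

## I. Introduction

A client joins a federation in order to improve on the estimate it could make alone. If other clients are dishonest, joining may instead make its estimate worse. A guarantee on the average error does not exclude this, since it allows a few clients to pay for the gains of the rest.

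Managoli, Prabhakaran and Diggavi [1] study clients who each hold one verified sample from one of k separated Gaussians on the line. When the ratio of corrupted to honest clients is c/k, their algorithm lowers the average mean squared error (MSE) from 1 to roughly c/k. A client whose component is visibly under attack falls back on its verified sample. This protection relies on the corruption model being right. A client whose sample lands near a convincing but false centre adopts that centre, and can do much worse than it would alone.

We ask whether the guarantee of [1] can be strengthened so that the verified sample protects its owner unconditionally. Call a scheme η-*safe* if an honest client's MSE never exceeds that of its own sample by more than η, whatever the distribution of the other reports. We treat all dimensions d.

**Contributions** (see Sections III–V):

- We bound the gain of every safe scheme in terms of the capacity of a ball that holds the means (Theorem 1). On the line, safety changes the role of corruption: the gain can be proportional to k/c, whereas in [1] it is about 1 − c/k.
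- We construct a safe scheme that matches this bound up to a factor depending only on d (Theorem 2).
- We find exact constants (Theorem 3). Under light corruption the constant involves the optimal sphere packing density. Under a constant corruption ratio on the line, the flat-topped attack of [1] is asymptotically optimal against safe schemes.
- In high dimension we prove an all-or-nothing transition in k (Theorem 4). Below it, a guarantee like that of [1] holds with no harm at all. Above it, harmless collaboration gains almost nothing.

*Related work:* Minimising average risk under a cap on maximum risk goes back to Hodges and Lehmann [2]. Bickel [3] studied one target on the line, and Koenker and Gu [4] give a recent empirical Bayes treatment. The sample itself is admissible exactly when d ≤ 2 [5], so the case η = 0, d ≤ 2 of our results is classical.

For d ≥ 3, Stein [6] built minimax estimators from superharmonic functions, and George [7] added such functions to shrink towards several targets. Bhagwat, Strawderman and George [8] recently obtained proper Bayes versions. These works construct estimators. We know of no earlier result that determines the best possible gain as the number of targets grows.

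Our use of an energy integral follows Stein [5] and Brown [9]. Levit [10] used Schrödinger operators in a related way. The collective effect of many small centres resembles the "crushed ice" problem of Rauch and Taylor [11].

## II. Problem Statement

Let φ be the standard normal density on $\mathbb R^d$ and let Z ∼ φ. Write $B_r(z)$ for the open ball of radius r about z, $B_r=B_r(0)$ and $v_d=|B_1|$.

A *configuration* is a set $\Theta=\{\mu_1,\dots,\mu_k\}$ with pairwise distances at least D ≥ 2. Put $f_\Theta=\sum_i\varphi(\cdot-\mu_i)$. As in [1], reports follow the law $q=(f_\Theta+cP)/(k+c)$, where the adversary chooses the probability measure P. We then call q and Θ *consistent*. Equivalently, $(k+c)q\ge f_\Theta$.

We work in the limit of many clients, where the server knows q. A *scheme* assigns to each q a *rule* $\psi_q$, and a client with sample x outputs $x+\psi_q(x)$. The gain of a rule at the mean θ is
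$$G_\psi(\theta)=d-\mathbb E\,|Z+\psi(\theta+Z)|^2 .$$
Let 0 ≤ η ≤ 1. A rule is η-safe if $G_\psi\ge-\eta$ everywhere, and a scheme is η-safe if all its rules are. The min-max MSE of safe schemes is K = d − Γ, where
$$\Gamma=\sup_{\eta\text{-safe schemes}}\ \inf_{\Theta,\,q\text{ consistent}}\ \frac1k\sum_{i=1}^k G_{\psi_q}(\mu_i).$$

Our lower bounds on K also hold for finitely many clients. Fix a client's sample and average its output over the other reports, drawn independently from q. This defines a rule $\psi_q$, and by Jensen's inequality it does not increase the MSE at any θ.

Safety at every θ is relevant even when few clients are corrupted, provided the adversary picks its victims. Any θ can be inserted into a configuration by moving at most $3^d$ means. So, by overwriting a further $3^d/k$ fraction of the clients, an adversary can present the same q to a spared client whose mean is θ.

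## III. Results

Define the energy and the capacity
$$\mathcal E(u)=\int\big(4|\nabla u|^2+\eta u^2\big),\qquad \operatorname{Cap}(r)=\inf\{\mathcal E(u):u\in C_c^\infty,\ u\ge1\text{ on }B_r\}.$$
For d = 1, $\operatorname{Cap}(r)=2\eta r+4\sqrt\eta$. For η = 0 it equals $4d(d-2)v_dr^{d-2}$ if d ≥ 3, and it vanishes if d ≤ 2. Dilating u shows that
$$\operatorname{Cap}(tr)\le t^d\operatorname{Cap}(r)\qquad(t\ge1).\tag{1}$$

Let $\rho_d$ be the optimal sphere packing density of $\mathbb R^d$, and set
$$L=\frac D2\Big(\frac k{\rho_d}\Big)^{1/d},\qquad b=\frac{\operatorname{Cap}(L)}k,\qquad\beta=\min\{b,\operatorname{Cap}(1)\},$$
$$\Omega_*=\min\Big\{\frac kc,\ \sqrt{\log(e+1/\beta)}\Big\}.$$
Thus b is the capacity per component when the means are packed tightly into a ball. If β = 0, read $\beta\Omega_*^d$ as 0. Unless stated otherwise, the positive constants C, a and $D_0$ depend only on d.

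**Theorem 1 (Lower Bound).** *If c ≤ k, then $K\ge d-C\beta\Omega_*^d$. Also, if d = 1 and $0<\sqrt{2\pi}\,c/k\le D$, then*
$$K\ge1+\eta-\frac{\eta kD+4\sqrt\eta}{\sqrt{2\pi}\,c}.\tag{2}$$

**Theorem 2 (Asymptotic Upper Bound).** *If $D\ge D_0$ and c ≤ k/32, then $K\le d-a\beta\Omega_*^d$.*

Hence $\Gamma\asymp\beta\Omega_*^d$. To state the constants, let $\tau_d=v_d/(4\pi)^d$. Let J equal D if d = 1, log D if d = 2, and 1 if d ≥ 3.

**Theorem 3 (Exact Constants).** *Fix d and let the other parameters vary.*

*(a) If $D\ge D_0$, b > 0, bJ → 0 and $(c/k)\sqrt{\log(1/b)}\to0$, then*
$$\Gamma\sim\tau_d\,b\,\log^{d/2}(1/b).$$

*(b) Let d = 1 and fix c/k > 0. If $D\to\infty$, $D\sqrt\eta\to0$ and $kD\sqrt\eta\to\infty$, then*
$$\Gamma\sim\frac{\eta D}{\sqrt{2\pi}}\cdot\frac kc .$$

For example, take d = 3 and η = c = 0, fix $D\ge D_0$, and let k → ∞. Since $\rho_3=\pi/\sqrt{18}$ [12], the best gain that a minimax estimator can guarantee on k separated targets is
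$$\Gamma\sim\frac{D}{6\pi}\Big(\frac{\sqrt{18}}{\pi}\Big)^{1/3}k^{-2/3}\Big(\frac23\log k\Big)^{3/2}.$$

The last result makes the dependence on dimension explicit.

**Theorem 4 (All or Nothing).** *Let η = 0, d ≥ 3 and $D\ge54\sqrt d$. Put $\Lambda=(D/\sqrt d)\,k^{-2/(d(d-2))}$. Then*
$$K/d\ge1-14(4\Lambda)^{(d-2)/2}.$$
*If Λ ≥ 18, then for an absolute constant C,*
$$K/d\le 8c/k+Ce^{-d/C}.$$

As Λ falls from 18 to 1/8, the relative MSE rises from O(c/k) to 1, up to terms exponentially small in d. The transition is at $\log k=\tfrac12d(d-2)\big(\log(D/\sqrt d)+O(1)\big)$.

## IV. Lower Bound

For an η-safe rule ψ, put $H=G_\psi+\eta\ge0$ and $Q=\varphi*|\psi|^2$. Capacity limits how much of these functions can lie in a ball.

**Lemma 1.** *For every ball B of radius r and every 0 ≤ ε < 1,*
$$\int_B(H+\varepsilon Q)\le\frac{\operatorname{Cap}(r)}{1-\varepsilon}.$$

There is a configuration $\Theta\subset B_L$. To see this, take a periodic packing by balls of radius D/2 with density greater than $(1-1/k)\rho_d$. A random translate of $B_L$ contains more than k − 1 centres on average, so some translate contains at least k.

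Fix this Θ. For any function g, write $\tilde g(z)=\frac1k\sum_ig(\mu_i+z)$. If r ≤ D/2, the balls $B_r(\mu_i+z)$ are disjoint and lie in $B_{L+r}(z)$. Applying Lemma 1 to the large ball, or to each small one, gives
$$\int_{B_r(z)}(\tilde H+\varepsilon\tilde Q)\le\frac{\min\{\operatorname{Cap}(L+r)/k,\ \operatorname{Cap}(r)\}}{1-\varepsilon}.\tag{3}$$
For r ≤ 1 the right side is at most $(1+r)^d\beta/(1-\varepsilon)$, by (1) and L ≥ 1.

A scheme can still do well at the means by concentrating its gain in narrow peaks. Gaussian noise limits how narrow these can be.

**Lemma 2.** *$\tilde H(0)\le C\beta\log^{d/2}(e+1/\beta)$. As β → 0, the constant C can be replaced by $\tau_d+o(1)$.*

Corruption imposes a second limit, because it hides the exact position of each mean.

*Proof of Theorem 1.* Fix a safe scheme. For any q consistent with Θ, its average gain is at most $\tilde H(0)$. Lemma 2 therefore gives the bound with the logarithmic term of $\Omega_*$.

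For the other term we use the attack of [1], in d dimensions. Let $\varphi_r(x)=\sup_{|z|\le r}\varphi(x-z)$. Its integral is at most 1 + Cr for r ≤ 1, and equals $1+2r/\sqrt{2\pi}$ for all r when d = 1. If this integral is at most 1 + c/k, there is a q with $(k+c)q\ge\sum_i\varphi_r(\cdot-\mu_i)$. This single q is consistent with Θ + z for every $z\in B_r$. The worst-case gain is therefore at most
$$\frac1{|B_r|}\int_{B_r}\tilde H-\eta .$$
Taking r to be a small multiple of c/k and using (3) gives $\Gamma\le C\beta(k/c)^d$.

For (2), take equally spaced means and $2r=\sqrt{2\pi}\,c/k$. The intervals $B_r(\mu_i)$ are disjoint and lie in an interval of length kD. Apply Lemma 1 to that interval with ε = 0. ∎

Since β ≤ b, Lemma 2 also gives the upper bound on Γ in Theorem 3(a). Inequality (2) gives the one in Theorem 3(b). The lower bound in Theorem 4 is proved in Appendix A.

## V. Algorithm and Asymptotic Analysis

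If β = 0, the rule ψ = 0 proves Theorem 2. So assume η > 0 or d ≥ 3. Then $-4\Delta+\eta$ has the positive, radially decreasing Green kernel
$$N(x)=\int_0^\infty e^{-\eta t}(16\pi t)^{-d/2}e^{-|x|^2/(16t)}\,dt .$$

The scheme has three steps.

1. The server picks any configuration $\Theta'=\{\mu_i'\}$ consistent with q.
2. It picks a *charge*: a bounded f ≥ 0 that vanishes outside $\bigcup_iB_1(\mu_i')$ and satisfies $N*f\le1$. Write $\nu_i=\int_{B_1(\mu_i')}f$.
3. The client moves its sample up the gradient of $\log(N*f)$. It adds a small oscillating correction that concentrates the gain near the points $\mu_i'$.

The next three lemmas analyse these steps in order.

**Lemma 3.** *If $D\ge54\sqrt d$, the points of Θ′ can be labelled so that $\sum_i\min\{1,|\mu_i-\mu_i'|\}\le8c$.*

**Lemma 4.** *(i) There is a charge with $\nu_i=a\beta$ for every i.*

*(ii) Fix 0 < ε ≤ 1/4. If bJ is small enough in terms of d and ε, there is a charge with $\max_i\nu_i\le b/\varepsilon^3$ and $\frac1k\sum_i\nu_i\ge(1-2\varepsilon)^3b$.*

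Call F a *profile* if it is a radial Schwartz probability density whose Fourier transform $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$ vanishes outside $B_1$. Put $F_\Omega(x)=\Omega^dF(\Omega x)$. Profiles with F(0) arbitrarily close to $\tau_d$ exist: normalise $|\hat g|^2$, where $g\in C_c^\infty(B_{1/2})$ is radial and approximates the indicator of $B_{1/2}$.

**Lemma 5.** *Fix a profile F and 0 < ε ≤ 1/4. There is $a'=a'(d,\varepsilon,F)>0$ with the following property. If Ω ≥ 1 and a charge has $\max_i\nu_i\le a'e^{-(1+\varepsilon)\Omega^2}$, then some rule satisfies*
$$G_\psi(\theta)\ge-\eta+(1-3\varepsilon)\sum_i\nu_iF_\Omega(\theta-\mu_i')\quad\text{for all }\theta .$$
*In particular, this rule is η-safe.*

*Proof of Theorem 2.* Take ε = 1/4 and $\Omega=\max\{1,\Omega_*/2\}$. Dilate a profile so that it is positive on the closure of $B_{16}$. The quantity $\beta e^{5\Omega^2/4}$ is bounded, so Lemma 5 applies to a small constant multiple of the charge in Lemma 4(i).

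By Lemma 3 and Markov's inequality, at least half of the indices satisfy $|\mu_i-\mu_i'|\le16c/k\le16/\Omega$. Hence $\Gamma\ge a\beta\Omega^d-\eta$.

It remains to absorb η. We have $b\ge\eta|B_L|/k\ge\eta|B_{D/2}|$. Applying the one-dimensional capacity formula along parallel lines gives $\operatorname{Cap}(1)\ge a\sqrt\eta$. So η is at most half the main term when $D\ge D_0$ and $\eta\le\eta_0(d)$. For larger η, use the $\eta_0$-safe scheme, which changes β by a factor of at most $1/\eta_0$. ∎

*Proof of the lower bound on Γ in Theorem 3(a).* Fix ε and a profile with $F(0)\ge(1-\varepsilon)\tau_d$. Use the charge of Lemma 4(ii), with $\Omega^2=(1-\varepsilon)\log(1/b)$. Lemma 5 applies for small b, because $b/\varepsilon^3=o(b^{1-\varepsilon^2})$.

Since F is nonnegative and Lipschitz, $F(\Omega z)\ge F(0)-C_F\Omega\min\{1,|z|\}$. Lemma 3 now gives
$$\Gamma\ge(1-3\varepsilon)\,b\,\Omega^d\Big[(1-2\varepsilon)^3F(0)-\frac{8C_F\Omega c}{\varepsilon^3k}\Big]-\eta .$$
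Here Ωc/k → 0 and $\eta=O(b)=o(b\Omega^d)$. Let ε → 0. ∎

The schemes for Theorems 3(b) and 4 are given in Appendix B.

## VI. Discussion

On the line, the average guarantee of [1] is incompatible with a small unconditional bound on harm. In high dimension the two are compatible until the number of components reaches the threshold of Theorem 4. Both facts have one cause. A safe rule can place only a capacity's worth of gain in a region, and for η = 0 capacity grows more slowly than volume.

Our schemes are analysed with infinitely many clients and no limit on computation. Their sample and computational costs remain open. So does the exact constant for d ≥ 2 when c/k is fixed.

## Appendix A. Lower Bound Proofs

**Proof of Lemma 1.** Safety gives $Q\le2(d+\eta)+2d$. Hence $\bar\psi=\varphi*\psi$ is smooth, and $|\bar\psi|^2\le Q$. Expanding the square and differentiating the Gaussian kernel gives
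$$G_\psi=-2\operatorname{div}\bar\psi-Q.\tag{4}$$
For $u\in C_c^\infty$, integration by parts and completion of the square give
$$\int(H+\varepsilon Q)u^2=\int\Big(4u\,\nabla u\cdot\bar\psi-(1-\varepsilon)Qu^2+\eta u^2\Big)\le\frac{\mathcal E(u)}{1-\varepsilon}.$$
The integrand on the left is nonnegative. Minimise over u with u ≥ 1 on B. ∎

**Proof of Lemma 2.** We use the solution of Turán's problem for the ball ([13]; see also [14]). If g ≥ 0 is continuous and integrable, and $\hat g$ vanishes for |ξ| > Ω, then
$$g(0)\le\tau_d\,\Omega^d\int g.\tag{5}$$

If β = 0, then (3) gives $\tilde H=0$. Otherwise fix 0 < ε ≤ 1/2. Let $\|g\|_*=\sup_z\int_{B_1(z)}|g|$ and $p=\widetilde{|\psi|^2}$, so that $\tilde Q=\varphi*p$. Since φ is bounded below on $B_2$, (3) gives $\|p\|_*\le C_\varepsilon\beta$. Since $|\tilde\psi|^2\le p$ and β ≤ C, it follows that
$$\|p\|_*+\|\tilde\psi\|_*\le C_\varepsilon\sqrt\beta .$$

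Let $\Omega^2=(1+\varepsilon)\log(e+1/\beta)$. Using a smooth radial frequency cutoff between Ω and Ω + 1, write $\varphi=\varphi^{\rm lo}+\varphi^{\rm hi}$. Bounding the derivatives of the Fourier transform of $\varphi^{\rm hi}$ in $L^1$ gives
$$|\varphi^{\rm hi}(x)|+|\nabla\varphi^{\rm hi}(x)|\le C\Omega^Ce^{-\Omega^2/2}(1+|x|)^{-d-1}.$$

By (4), $\tilde H=\eta-2\operatorname{div}(\varphi*\tilde\psi)-\varphi*p$. Define $H^{\rm lo}$ by the same formula with $\varphi^{\rm lo}$ in place of φ. It is bounded, has frequencies of size at most Ω + 1, and satisfies
$$\zeta:=\|\tilde H-H^{\rm lo}\|_\infty\le C_\varepsilon\sqrt\beta\,\Omega^Ce^{-\Omega^2/2}\le C_\varepsilon\beta^{1+\varepsilon/4}.$$

Let $W(x)=|\hat g(Tx)|^2$, where g is a smooth probability density supported in $B_{1/2}$. Then $0\le W\le W(0)=1$, and W has frequencies of size at most T. For large T = T(d, ε), rapid decay gives $\int_{|x|\ge\varepsilon}W\tilde H\le\varepsilon\|\tilde H\|_*$. Applying (3), without its Q term, at radii ε and 1 gives $\int W\tilde H\le(1+C\varepsilon)\beta$.

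Now apply (5) to the nonnegative function $W(H^{\rm lo}+\zeta)$:
$$\tilde H(0)\le\tau_d(\Omega+1+T)^d\big[(1+C\varepsilon)\beta+C_\varepsilon\beta^{1+\varepsilon/4}\big].$$
Taking ε = 1/2 proves the first claim. Letting β → 0 and then ε → 0 proves the second. ∎

**Proof of the lower bound in Theorem 4.** Use the configuration of Section IV and $r=\sqrt d$. A saturated packing shows that $\rho_d\ge2^{-d}$, so $L+r\le2Dk^{1/d}$.

We have $\frac12[\varphi(x-z)+\varphi(x+z)]\ge e^{-|z|^2/2}\varphi(x)$. Hence $\tilde Q(0)$ is at most $e^{d/2}$ times the average of $\tilde Q$ over $B_r$. By (3) with ε = 1/2,
$$\tilde Q(0)\le\frac{4e^{d/2}\operatorname{Cap}(2Dk^{1/d})}{k\,v_d\,d^{d/2}}\le16e\,d\,(2\sqrt e\,\Lambda)^{d-2}.$$
By Cauchy–Schwarz, the average gain is at most $2\sqrt{d\,\tilde Q(0)}\le14d(4\Lambda)^{(d-2)/2}$. ∎

## Appendix B. Algorithm Analysis

Write $\mathcal U\psi=-2\operatorname{div}\psi-|\psi|^2$, with derivatives in the weak sense. For bounded ψ, (4) says that $G_\psi=\varphi*\mathcal U\psi$. For positive w we have Stein's identity [6]
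$$\mathcal U(2\nabla\log w)=-4\Delta w/w.\tag{6}$$

We work in the completion of $C_c^\infty$ under $\mathcal E$, which leaves capacities unchanged. For bounded f of compact support, $w=N*f$ lies in this space, is $C^1$, and has $\mathcal E(w)=\int fw$.

**Proof of Lemma 3.** Both $f_\Theta$ and $f_{\Theta'}$ lie below (k + c)q and have mass k. Hence $\|f_\Theta-f_{\Theta'}\|_1\le2c$.

Pair $\mu\in\Theta$ with $\mu'\in\Theta'$ when $|\mu-\mu'|<D/3$. The pairs and the remaining single points form groups at mutual distance at least D/3. Their open D/6-neighbourhoods $O_j$ are therefore disjoint.

Let $g_j$ be the contribution of group j to $f_\Theta-f_{\Theta'}$. Put $s_j=\min\{1,|\mu-\mu'|\}$ for a pair and $s_j=1$ for a single point. Then $\|g_j\|_1\ge s_j/2$.

We claim that $\int_{O_j^c}|g_j|\le s_j/8$. Markov's inequality gives $\Pr(|Z|\ge D/6-1)\le1/64$, which settles the case $s_j=1$. If $s_j<1$, integrate the directional derivative of φ along the segment from μ to μ′. This gives the bound $s_j\,\mathbb E[|Z_1|;\,|Z|\ge D/6-1]\le s_j/8$.

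Consequently
$$2c\ge\sum_j\Big(\|g_j\|_1-2\int_{O_j^c}|g_j|\Big)\ge\frac14\sum_js_j .$$
Match the unpaired points arbitrarily. ∎

**Proof of Lemma 4.** Let σ be $1/v_d$ times the indicator of $\bigcup_iB_1(\mu_i')$.

*(i)* It suffices to show that $N*\sigma\le C/\beta$. Put $n(r)=\int_{B_r}N$. The function $N*\mathbf 1_{B_{2r}}$ is at least n(r) on $B_r$. Its energy is at most $|B_{2r}|\,n(2r)\le4^d|B_r|\,n(r)$. Using it as a test function gives
$$n(r)\le4^d|B_r|/\operatorname{Cap}(r).$$

Fix x. At most $5^d$ centres lie within 2D of x, and together they contribute at most $Cn(1)\le C/\operatorname{Cap}(1)$ to $N*\sigma(x)$.

By monotonicity of N, any other centre μ′ contributes at most the average of N((x − y)/2) over $y\in B_{D/2}(\mu')$. These balls are disjoint and have total volume at most $|B_L|$. Their total contribution is therefore at most $CD^{-d}n(L)\le C/b$.

*(ii)* Let $\lambda=b/\varepsilon^3$. Let w minimise the strictly convex, coercive functional $\mathcal E(w)+\lambda\int\sigma(1-w)^2$. Truncation shows that 0 ≤ w ≤ 1. The Euler–Lagrange equation gives $w=N*f$ with $f=\lambda\sigma(1-w)$. So f is a charge, $\nu_i\le\lambda$, and
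$$\sum_i\nu_i=\int fw+\int f(1-w)=\mathcal E(w)+\lambda\int\sigma(1-w)^2.\tag{7}$$

We first show that w varies slowly on the scale D. We have
$$4|\Delta w|\le\lambda\sigma+\eta,\qquad\int_{B_r(x)}\sigma\le C\min\{r^d,\,1+(r/D)^d\}.$$
Fix T ≥ 1. By the divergence theorem, w(x) differs from its average over $B_{TD}(x)$ by at most
$$C\int_0^{TD}r^{1-d}\Big(\int_{B_r(x)}|\Delta w|\Big)dr\le C\big(\lambda J+\lambda T^2D^{2-d}+\eta T^2D^2\big)\le CT^2\lambda J .$$
The last step uses $D^{2-d}\le CJ$ and $\eta D^d\le Cb$. The averages about x and y differ by at most C|x − y|/(TD). Since T is arbitrary, for every fixed M,
$$\sup_{|x-y|\le2MD}|w(x)-w(y)|\to0\quad\text{as }bJ\to0,\tag{8}$$
uniformly over configurations.

If $\sum_i\nu_i\ge kb$, we are done. Otherwise (7) gives $\int\sigma(1-w)^2\le\varepsilon^3k$. So all but εk of the balls $B_1(\mu_i')$ contain a point where w ≥ 1 − ε.

By the definition of $\rho_d$, we can fix M = M(d, ε) ≥ 1 so that every ball of radius MD contains at most $(1+\varepsilon)k|B_{MD}|/|B_L|$ centres. For small bJ, (8) gives w ≥ 1 − 2ε on at least (1 − ε)k of the balls $B_{MD}(\mu_i')$. Counting overlaps, their union has volume at least $(1-2\varepsilon)|B_L|$.

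Symmetric decreasing rearrangement preserves the volumes of level sets and does not increase $\mathcal E$ (the Pólya–Szegő inequality [15]). Together with (1), this gives
$$\mathcal E(w)\ge(1-2\varepsilon)^2\operatorname{Cap}\big((1-2\varepsilon)^{1/d}L\big)\ge(1-2\varepsilon)^3kb .$$
Now use (7). ∎

**Proof of Lemma 5.** We may assume f ≠ 0. In this proof, constants may depend on d, ε and F.

Let $w=N*f$. It is positive and $C^1$, and |∇N|/N is bounded outside $B_1$. So $\psi_0=2\nabla\log w$ is bounded. By (6), $\mathcal U\psi_0=f/w-\eta\ge f-\eta$.

Let χ be the probability density proportional to $(s^2+|x|^2)^{-d-1}$, where s = (d + 1)/ε. Then |∇ log χ| ≤ ε. Put $\psi_1=\chi*\psi_0$ and $V=\sum_i\nu_i\chi(\cdot-\mu_i')$. Jensen's inequality gives
$$\mathcal U\psi_1\ge\chi*f-\eta\ge(1-\varepsilon)V-\eta .$$

Define h by $\hat h(\xi)=e^{|\xi|^2/2}\hat F(\xi/\Omega)$. It is a radial Schwartz function with
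$$\varphi*h=F_\Omega,\qquad\textstyle\int h=1.\tag{9}$$
Bounding the derivatives of $\hat h$ up to order 2d + 2 gives $|h|\le C\Omega^Ce^{\Omega^2/2}\chi$.

Define the radial field
$$A(x)=-\frac{x}{2dv_d|x|^d}\int_{B_{|x|}}(h-\chi),$$
which satisfies $-2\operatorname{div}A=h-\chi$. Since h − χ has integral zero, for |x| ≥ 1 we may estimate the integral over the complement of the ball instead. This yields
$$|A(x)|\le C\Omega^Ce^{\Omega^2/2}(1+|x|)\chi(x).$$

Let $\psi_2=\sum_i\nu_iA(\cdot-\mu_i')$. By separation, $\sum_i(1+|x-\mu_i'|)^2\chi(x-\mu_i')\le C$. Cauchy–Schwarz then gives
$$|\psi_2|^2\le C\Omega^Ce^{\Omega^2}\big(\max_i\nu_i\big)V\le\varepsilon^2V,$$
provided a′ is small enough.

The client's rule is $\psi=(1-\varepsilon)\psi_1+(1-3\varepsilon)\psi_2$. By convexity, $|\psi|^2\le(1-\varepsilon)|\psi_1|^2+|\psi_2|^2/\varepsilon$. Therefore
$$\mathcal U\psi\ge-\eta+\big[(1-\varepsilon)^2-(1-3\varepsilon)-\varepsilon\big]V+(1-3\varepsilon)\sum_i\nu_ih(\cdot-\mu_i').$$
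The bracket equals ε² and can be dropped. Convolve with φ and use (9). ∎

**Proof of the lower bound on Γ in Theorem 3(b).** Fix ε ∈ (0, 1). The server computes
$$S=\{\theta:\varphi(\cdot-\theta)\le(k+c)q\},$$
which contains Θ. Taking the supremum of these densities gives $\int\varphi(\operatorname{dist}(x,S))\,dx\le k+c$.

Let $S'=S+[-s,s]$ with 0 < s < 1. The integrand is at least φ(s) on S′, so |S′| = O(k). Consider the 2k intervals of length D/2 that adjoin the true means. All but O(k/D) of them have length at least D/4 outside S′.

On such an interval, $\operatorname{dist}(x,S)\le s+t$, where t is the length outside S′ between x and the adjoining mean. Changing variables to t gives
$$k+c\ge\varphi(s)|S'|+\big(2k-O(k/D)\big)\int_0^{D/4}\varphi(s+t)\,dt .$$
So, for a fixed small s and all large D,
$$|S'|/k+2s\le(1+\varepsilon)\sqrt{2\pi}\,c/k.\tag{10}$$

Partition the line into $T_j=[jD,(j+1)D)$. Let $S_j=(S\cap T_j)+[-s,s]$ if S meets $T_j$, and $S_j=T_j$ otherwise. Put $p=\sum_jD\,\mathbf 1_{S_j}/|S_j|$. Each summand has mass D and lives within s of $T_j$. Hence p − 1 has a primitive Y with |Y| ≤ 2D.

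Fix a profile and an Ω such that $F_\Omega$ has mass at least 1 − ε on [−s, s]. Take h as in (9), and set $\psi=-\frac12(1-\varepsilon)\eta\;h*Y$. Since $\eta D^2\to0$, eventually $\psi^2\le\eta^2D^2\|h\|_1^2\le\varepsilon\eta$. By (4),
$$G_\psi\ge(1-\varepsilon)\,\eta\,F_\Omega*p-\eta ,$$
so the rule is safe.

At a true mean in $T_j$ we have $F_\Omega*p\ge(1-\varepsilon)D/|S_j|$. The true means lie in k different intervals $T_j$, and the corresponding lengths $|S_j|$ sum to at most |S′| + 2sk. By convexity and (10),
$$\Gamma\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\cdot\frac{\eta Dk}{\sqrt{2\pi}\,c}-\eta .$$
The last term is negligible as D → ∞. Let ε → 0. ∎

**Proof of the upper bound in Theorem 4.** Here all constants are absolute. We use a multiple shrinkage rule in the manner of [7].

Let $r_0=\sqrt{2(d-2)}$. Define $u(x)=e^{-|x|^2/4}$ for $|x|\le r_0$, and $u(x)=e^{-r_0^2/4}(r_0/|x|)^{d-2}$ otherwise. This function is $C^1$ and superharmonic, and $|2\nabla\log u|\le r_0$.

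Put $u_j=u(\cdot-\mu_j')$ and $\psi=2\nabla\log\sum_ju_j$. By (6), ψ is 0-safe. It is also the convex combination of the fields $2\nabla\log u_j$ with weights proportional to $u_j$.

Suppose $|x-\mu_i'|\le r_0$, so that $2\nabla\log u_i(x)=\mu_i'-x$. By volume comparison, the ℓ-th nearest other centre is at distance at least $D\ell^{1/d}/3$ from $\mu_i'$. Since $D\ge2r_0$, its distance from x is at least half of that. Hence
$$\sum_{j\ne i}\frac{u_j(x)}{u_i(x)}\le\Big(\frac{6r_0}D\Big)^{d-2}\sum_{\ell\le k}\ell^{-1+2/d}\le\frac d2\Big(\frac9\Lambda\Big)^{d-2}.$$
For Λ ≥ 18 this gives $|x+\psi(x)-\mu_i'|\le r_0\,d\,2^{2-d}$.

Let $s_i=|\mu_i-\mu_i'|$ and $X=\mu_i+Z$, and suppose $s_i<1$. Then $|X-\mu_i'|>r_0$ forces $|Z|>r_0-1$, which has probability at most $Ce^{-d/C}$. In all cases $|X+\psi(X)-\mu_i'|\le|Z|+1+r_0$. So the MSE at $\mu_i$ is at most $2s_i^2+Ce^{-d/C}$.

If $s_i\ge1$, safety bounds the MSE by d. In both cases it is at most $d\min\{1,s_i\}+Ce^{-d/C}$. Average over i and apply Lemma 3. ∎
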